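# Modified convex hull pricing with minimum output limits: an exact price formula for single-period uninode markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a single-period uninode power market in which each player is either offline or operates on an interval with a convex cost. Start-up costs, minimum output limits and price-sensitive load are allowed. Modified convex hull pricing computes lost profits over the attainable volumes only, and these can form a union of many intervals. We prove that the prices depend on this set through one number per non-convex player. For a producer, this number is the lowest average cost over the set. The price formula holds for every closed restriction of the feasible sets that retains zero and a neighborhood of an optimal dispatch. If the consumers are convex, further restriction cannot lower the prices. For fixed load and minimum outputs of at most a fraction $\rho<1$ of capacity, we find the sharp load level above which the modification has no effect. In this case, with piecewise linear costs, the prices are computable in time polynomial in the input size and $1/(1-\rho)$. For $\rho=1$ the problem is NP-hard. In DC networks with fixed load and zero minimum outputs, the price ordering is guaranteed exactly on trees.

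## 1. Introduction

A power market with start-up costs or minimum output limits may have no equilibrium price. Convex hull pricing (CHP), due to Ring (1995), Hogan and Ring (2003), and Gribik, Hogan, and Pope (2007), pays each player the profit it loses by following the dispatch and chooses the price that minimizes the sum of these uplifts. Hua and Baldick (2017) gave a convex primal formulation of the method. Liberopoulos and Andrianesis (2016) compared pricing schemes in closed form for two suppliers.

Borokhov (2016) noted that CHP compensates for outputs that the market could never accept. His modified CHP removes them from the lost profit calculation, which cannot increase the total uplift. For a single-period uninode market with fixed load and zero minimum outputs, he proved three structural results:

- only the large natural monopoly generating units (LNMGUs), whose minimum economic output exceeds the load, need special treatment;
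- the modified prices are no lower than the CHP prices;
- the prices have a limit as the regularization parameter tends to zero.

His proofs use the fact that the attainable outputs of a unit form an interval. Borokhov (2017) extended the definition and the uplift inequality to minimum output limits, price-sensitive load and several periods. There the attainable sets are defined implicitly. To our knowledge, the three structural results have not been extended to positive minimum outputs.

Several related works also change the pricing problem. Zhao et al. (2021) showed that CHP depends on the formulation of the dispatch problem and gave sufficient conditions for a reformulation to preserve the prices. Average incremental cost pricing adjusts the output limits according to the dispatch (Chen, O'Neill, and Whitman, 2020; Stevens, O'Neill, and Papavasiliou, 2025). Borokhov (2019) eliminated the uplift by adding terms to the revenue functions.

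Minimum output limits create a difficulty that a reduction of capacities does not. The attainable set acquires holes, and a unit whose preferred output falls in a hole may supply *more* after the restriction. The prices therefore cannot be ordered by comparing supply curves. We show that, although the holes change the excess supply, its sign depends on them only through the prices at which the players enter the market.

This yields our main result, an exact formula for the set of prices in a single-period uninode market (Proposition 1). It allows arbitrary minimum volumes and non-convex consumers, provided that each player has one operating interval with a convex cost. It applies to every closed restriction that retains zero and a neighborhood of an optimal dispatch. From it we extend all three structural results to arbitrary minimum outputs: the first for fixed load, the second for convex consumers, and the third without either condition (Propositions 2–4). For fixed load we also obtain a sharp condition for the two methods to coincide, determine when the modified prices are tractable, and classify the DC networks on which the ordering holds (Propositions 5–7).

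Sections 2 and 3 set up the model. Section 4 contains the price formula and Section 5 its consequences and the network results. Section 6 gives examples, and Sections 7 and 8 discuss and summarize the results. The longer proofs are in the Appendix.

## 2. Convex hull pricing with minimum output limits

### 2.1 The centralized dispatch problem

The market has a fixed load $d\ge 0$ and players $i\in I=\{1,\dots,n\}$. Player $i$ injects
$$g_i\in S_i=\{0\}\cup K_i,\qquad K_i=[g_i^{\min},g_i^{\max}]\neq\{0\}.$$
It is a *producer* (or unit) if $K_i\subset[0,\infty)$ and a *consumer* if $K_i\subset(-\infty,0]$. Every player is of one of these two types. The market has *fixed load* if all players are producers. A player is a *block* if $K_i$ is a single point.

The online cost $F_i$ is convex and Lipschitz on $K_i$, with $F_i(0)\ge0$ if $0\in K_i$. For a producer, $F_i$ is the start-up cost plus the variable cost. For a consumer, it is any fixed cost minus the benefit. The Lipschitz condition serves only to ensure that the dual problems have solutions.

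Put $f_i(0)=0$ and $f_i(g)=F_i(g)$ for $g\ne0$. Then $f_i$ is lower semicontinuous and $f_i\le F_i$ on $K_i$. A player is *convex* if $0\in K_i$ and $F_i(0)=0$, and *non-convex* otherwise. The centralized dispatch problem, assumed feasible, is
$$\nu=\min\Big\{\sum_i f_i(g_i)\ :\ g_i\in S_i,\ \sum_i g_i=d\Big\}.\tag{1}$$

### 2.2 The decentralized dispatch problem

An *opportunity set* of player $i$ is a compact set $Y_i$ with $0\in Y_i\subset S_i$. At a price $p$, define
$$\pi_i(p,Y_i)=\max_{g\in Y_i}[pg-f_i(g)],\qquad \pi_i^{on}(p)=\max_{g\in K_i}[pg-F_i(g)].\tag{2}$$
Both functions are finite and convex in $p$. Every maximizer is a subgradient, so the maximizer is unique wherever the function is differentiable.

Let $M_i(p)$ be the set of maximizers in the second problem. It equals $\partial\pi_i^{on}(p)$ and is the ordinary marginal cost supply curve of the online player. The standard facts about conjugates and subdifferentials used here are in Rockafellar (1970, Sections 23–25).

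### 2.3 The dual problem

For a profile $Y=(Y_i)_{i\in I}$, let
$$L(p,Y)=pd-\sum_i\pi_i(p,Y_i),\qquad P(Y)=\arg\max_{p\in\mathbb R}L(p,Y).\tag{3}$$
Suppose that an optimal dispatch $g^*$ satisfies $g_i^*\in Y_i$ for all $i$. The uplift of player $i$ is
$$\pi_i(p,Y_i)-[pg_i^*-f_i(g_i^*)]\ge0.$$
The uplifts sum to $\nu-L(p,Y)$, and we write $U(Y)$ for the minimum of this sum over $p$. CHP is the case $Y=S$.

## 3. The attainable volumes and the opportunity sets

Following Borokhov (2016, 2017), call a feasible dispatch $\bar g$ *attainable* if it solves (1) under the additional constraints $|g_i|\le|\bar g_i|$, $i\in I$. Let $A_i$ be the set of $i$-th coordinates of the attainable dispatches. The modified CHP uses
$$Y_i(\varepsilon)=\{0\}\cup\{g\in S_i:\operatorname{dist}(g,A_i)\le\varepsilon\},\qquad\varepsilon>0,\tag{4}$$
and then lets $\varepsilon\to+0$. We abbreviate $P(Y(\varepsilon))$ to $P(\varepsilon)$.

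With fixed load, the additional constraints leave only the point $\bar g$. Every feasible dispatch is then attainable, and
$$A_i=S_i\cap(d-R_i),\qquad R_i=\sum_{j\ne i}S_j,\tag{5}$$
where $R_i$ is the set of possible total outputs of the other units.

The price formula needs only the following property of (4).

*Definition.* A profile $Y$ is *admissible* if there are an optimal dispatch $g^*$ and $\delta>0$ such that
$$K_i\cap[g_i^*-\delta,g_i^*+\delta]\subset Y_i$$
for every player that is convex or has $g_i^*\ne0$.

The profile $S$ is admissible. So is $Y(\varepsilon)$, because optimal dispatches are attainable. One may also cap every producer just above its dispatched output, in the spirit of average incremental cost pricing. Another choice is to use in (4) only the dispatches whose cost is within a given tolerance of $\nu$.

## 4. The price formula

### 4.1 The entry prices

For a non-convex player, define the *entry price*
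$$\theta_i(Y_i)=\begin{cases}\inf\{F_i(g)/g: g\in Y_i\setminus\{0\}\}&\text{for a producer},\\ \sup\{F_i(g)/g: g\in Y_i\setminus\{0\}\}&\text{for a consumer},\end{cases}\tag{6}$$
with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. Since either $0\notin K_i$ or $F_i(0)>0$, the extremum is attained whenever $Y_i\ne\{0\}$.

Call a player *active* at $p$ if it is convex or if $\pi_i(p,Y_i)>0$. A non-convex producer is active exactly when $p>\theta_i$, and a non-convex consumer exactly when $p<\theta_i$. Set
$$s_i(p)=\begin{cases}M_i(p)&\text{if $i$ is active at $p$},\\ \operatorname{conv}(\{0\}\cup M_i(p))&\text{if $i$ is non-convex and }p=\theta_i,\\ \{0\}&\text{otherwise}.\end{cases}\tag{7}$$
Thus $s_i$ is the *unrestricted* marginal cost curve, switched on at the entry price. Its values need not lie in $Y_i$ or in the convex hull of $Y_i$.

### 4.2 The main result

**Proposition 1 (price formula).** *For every admissible profile $Y$, the set of prices is a nonempty closed interval, and*
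$$P(Y)=\Big\{p\in\mathbb R:\ d\in\sum_i s_i(p)\Big\}.\tag{8}$$
*In particular, $P(Y)$ does not depend on the opportunity sets of the convex players. It depends on those of the other players only through their entry prices.*

*Proof.* Each $s_i$ is the subdifferential of a finite convex function $\varphi_i$, defined as follows:

- for a convex player, $\varphi_i=\pi_i^{on}$;
- for a non-convex producer, $\varphi_i(p)=\pi_i^{on}(\max\{p,\theta_i\})$;
- for a non-convex consumer, $\varphi_i(p)=\pi_i^{on}(\min\{p,\theta_i\})$.

If $\theta_i$ is infinite, take $\varphi_i=0$ instead. These functions are convex because $\pi_i^{on}$ is convex, nondecreasing for a producer, and nonincreasing for a consumer. The right-hand side of (8) is therefore the set of maximizers of the concave function $\Phi(p)=pd-\sum_i\varphi_i(p)$.

Call $p$ *regular* if it is not an entry price and all the functions in (2) are differentiable at $p$. All but countably many prices are regular. A point maximizes $L(\cdot,Y)$ exactly when the derivative is nonnegative at the regular prices to its left and nonpositive at those to its right. The same holds for $\Phi$. So it suffices to show that the two derivatives have the same sign at each regular price.

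Fix a regular $p$ and let $J$ be the set of active players. Let $y_i$ be the unique maximizer for $\pi_i(p,Y_i)$, and let $z_i$ be the unique element of $s_i(p)$. The two derivatives are $d-\sum_i y_i$ and $d-\sum_i z_i$. We may assume $y\ne z$.

For $i\notin J$ we have $y_i=z_i=0$. A player $i\in J$ is convex or has $y_i\ne0$, so $y_i\in K_i$ and $f_i(y_i)=F_i(y_i)$. Also $z_i\in K_i$. Hence the segment
$$g(t)=(1-t)y+tz,\qquad0\le t\le1,$$
satisfies $g_i(t)\in S_i$ for all $i$. Consider the concave function
$$T(t)=\sum_{i\in J}[pg_i(t)-F_i(g_i(t))].$$
We have $T(0)=\sum_i\pi_i(p,Y_i)$. For $i\in J$, the point $z_i$ is the unique maximizer of $pg-F_i(g)$ on $K_i$. Since $y\ne z$, this gives $T(1)>T(0)$, and by concavity
$$T(t)>T(0)\quad\text{for }0<t\le1.\tag{9}$$

Suppose that $\sum_i g_i(t)=d$ for some $t\in[0,1]$. Then $g(t)$ is feasible in (1). With $g^*$ from the definition of admissibility,
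$$T(t)\le pd-\sum_i f_i(g_i(t))\le pd-\nu=\sum_i[pg_i^*-f_i(g_i^*)]\le T(0).\tag{10}$$
By (9), $t=0$, and equality holds throughout (10). Each $g_i^*$ therefore maximizes the profit on $Y_i$, so $g^*=y$.

By admissibility, for each $i\in J$ the set $Y_i$ now contains a neighborhood of $y_i$ in $K_i$. On that neighborhood,
$$pg-F_i(g)\le pg-f_i(g)\le py_i-F_i(y_i).$$
A local maximizer of a concave function is global, so $y_i=z_i$ for all $i\in J$. This contradicts $y\ne z$.

Thus $d-\sum_i g_i(t)$ does not vanish on $[0,1]$ and has the same sign at both ends. This proves (8).

It remains to show that $\Phi$ attains its maximum. For large $p$, every consumer has $s_i(p)=\{0\}$ and every producer with $g_i^*>0$ has $s_i(p)=\{g_i^{\max}\}$. Hence $\Phi'(p)\le0$. Symmetrically, $\Phi'(p)\ge0$ for sufficiently negative $p$, and the maximum is attained. ∎

We will use the following consequence repeatedly. Write $Z(p)=\sum_i z_i$ at a regular price. Then
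$$p\text{ lies below, in, or above }P(Y)\text{ according as }Z(p)<d,\ Z(p)=d,\text{ or }Z(p)>d.\tag{11}$$

### 4.3 The units that can keep their original feasible sets

Assume fixed load. For a non-convex unit, let $e_i$ be its minimum economic output, that is, the least minimizer of $F_i(g)/g$ on $K_i\setminus\{0\}$. Put $a_i=d-\max R_i$.

Call a non-convex unit *scale-constrained* if $e_i\ge a_i$ and $d-e_i\notin R_i$. This means that the residual load $d-e_i$ is negative or falls in a gap of $R_i$.

**Proposition 2.** *Assume fixed load and let $\varepsilon>0$.*

- *The set $P(\varepsilon)$ is unchanged if $Y_i(\varepsilon)$ is replaced by $S_i$ for all the units that are not scale-constrained.*
- *If unit $i$ is not scale-constrained and $K_i\cap[a_i,d]\subset A_i$, then $\pi_i(p,Y_i(\varepsilon))=\pi_i(p,S_i)$ for all $p\in P(\varepsilon)$.*

*Proof.* See the Appendix.

If all the minimum outputs are zero, then $R_i=[0,\max R_i]$. The scale-constrained units are then the LNMGUs, those with $e_i>d$, and the inclusion in the second statement always holds. We thus recover the reduction to LNMGUs in Propositions 3 and 4 of Borokhov (2016).

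## 5. The set of market prices

### 5.1 Comparison with CHP

**Proposition 3.** *Suppose that all the consumers are convex. Let $Y$ and $Y'$ be admissible, with $Y_i\subset Y_i'$ for all $i$. Then*
$$\inf P(Y)\ge\inf P(Y'),\qquad\sup P(Y)\ge\sup P(Y'),\qquad U(Y)\le U(Y').$$
*Moreover, either $P(Y')\subset P(Y)$, or $P(Y')$ is a single price strictly below $P(Y)$. In the latter case $U(Y)<U(Y')$.*

*Proof.* We have $L(\cdot,Y')\le L(\cdot,Y)\le\nu$. This gives the uplift inequality, as in Borokhov (2016).

Every non-convex player is a producer and satisfies $\theta_i(Y_i)\ge\theta_i(Y_i')$. At a price regular for both profiles, $Z(p)$ is therefore no larger for $Y$ than for $Y'$. The two price inequalities follow from (11).

Suppose that $P(Y')$ is not a singleton, and take a regular $p$ in its interior. The maximizers $y_i$ for $Y'$ sum to $d$, so $L(p,Y')=\sum_i f_i(y_i)\ge\nu$. Both dual functions thus equal $\nu$ on $P(Y')$, and $P(Y')\subset P(Y)$.

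Finally, if $P(Y')=\{p\}$ and $p\notin P(Y)$, then $p<\inf P(Y)$ and
$$\max_q L(q,Y)>L(p,Y)\ge L(p,Y').\qquad∎$$

Taking $Y=Y(\varepsilon)$ and $Y'=S$ extends Proposition 6 of Borokhov (2016) to arbitrary minimum outputs and convex price-sensitive load, for every $\varepsilon>0$.

**Proposition 4.** *As $\varepsilon\to+0$, the endpoints of $P(\varepsilon)$ converge in $[-\infty,+\infty]$ to those of a nonempty interval $P(+0)$. This interval is given by (8), with the entry prices obtained by substituting $A_i$ for $Y_i$ in (6). If all the consumers are convex, both endpoints are nondecreasing as $\varepsilon$ decreases.*

*Proof.* See the Appendix.

The limiting price can thus be found without any regularization. Each non-convex producer offers its original marginal cost curve, starting from its lowest attainable average cost.

Next we determine how large the load must be for the modification to have no effect. For $0\le\rho<1$, let
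$$m=\Big\lceil\frac{\rho}{1-\rho}\Big\rceil,\qquad\kappa(\rho)=1+\rho m.$$

**Proposition 5.** *Assume fixed load, with $g_i^{\min}\le\rho g_i^{\max}$ and $g_i^{\max}\le G$ for all $i$.*

- *If $d\ge\kappa(\rho)G$, then CHP and the modified CHP have the same prices and the same individual uplifts for every $\varepsilon>0$.*
- *The constant $\kappa(\rho)$ is sharp. For every $d$ in the nonempty interval $(mG,\kappa(\rho)G)$, some such market has a strictly higher price and a strictly lower total uplift under the modified CHP, for all small $\varepsilon>0$.*

*Proof.* See the Appendix.

For $\rho=0$ the condition is $d\ge G$, which excludes LNMGUs. For $\rho\le1/2$ it reads $d\ge(1+\rho)G$.

### 5.2 Computation of the prices

**Proposition 6.** *Assume fixed load, rational data, and piecewise linear costs $F_i$ given by their breakpoints.*

- *Suppose that $g_i^{\min}\le\rho g_i^{\max}$ for all $i$, with $\rho<1$. Then each $A_i$ is a union of at most $2+2n/(1-\rho)$ intervals. The sets $P(+0)$ and $P(\varepsilon)$, for rational $\varepsilon$, are computable in time polynomial in the input size and $1/(1-\rho)$.*
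- *Suppose that blocks are allowed, and fix a rational $\Lambda>1$. It is NP-hard to distinguish $P(+0)=\{1\}$ from $P(+0)=\{\Lambda\}$, even if the CHP price is $1$ and an optimal dispatch is supplied.*

*Proof.* See the Appendix.

Membership in $R_i$ is an interval subset sum problem. Diao, Liu, and Dai (2017) studied approximation schemes and tractable cases of that problem.

### 5.3 Network constraints

Consider a single-period market on a connected simple graph. The flows follow the lossless DC model, with positive susceptances and positive symmetric line limits. Node $k$ has a fixed load $d_k\ge0$, and unit $i$ is located at node $k(i)$.

Let $N$ be the polytope of feasible net injection vectors. Let $A_i$ be the set of outputs of unit $i$ in the feasible dispatches, and define $Y_i(\varepsilon)$ by (4). The nodal prices maximize
$$L(p,Y)=\sum_kp_kd_k-\sum_i\pi_i(p_{k(i)},Y_i)+\min_{x\in N}\sum_kp_kx_k.\tag{12}$$
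Only the generator sets are modified, and $N$ is the same in both methods.

We say that the prices are *ordered* if, for every CHP vector $p$ and every modified vector $q$, the coordinatewise minimum $p\wedge q$ is a CHP vector and the coordinatewise maximum $p\vee q$ is a modified vector. When the prices are unique, this means $p\le q$.

**Proposition 7.** *In this network model:*

1. *Suppose that all the minimum outputs are zero, and let $\varepsilon>0$. Lower the capacity of each non-convex unit with $e_i>\max A_i$ to $\min\{g_i^{\max},\max A_i+\varepsilon\}$. The CHP prices of the resulting market are the modified prices of the original one.*
2. *If, in addition, the graph is a tree, then the prices are ordered.*
3. *Take any graph with a cycle and any susceptances. There are line limits, loads and units with zero minimum outputs such that the modified price is strictly below the CHP price at a node with positive load, for all $0<\varepsilon<1$.*
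4. *If blocks are allowed, such a market exists on every graph with at least two nodes.*

*Proof.* See the Appendix.

## 6. Examples

The first example shows the effect of holes. The other three show that assumptions of Proposition 3 cannot be dropped. Throughout, $0<\varepsilon<1/2$.

*Example 1 (a restriction increases supply).* Let $d=6$. Unit 1 has $F_1(g)=g^2$ on $[0,6]$. Two blocks of size 4 cost 12 each. Then $\nu=16$ and $A_1=\{2,6\}$. Both blocks have entry price 3 in both methods, so both prices equal 3.

At this price, unit 1 supplies $3/2$ under CHP and $2-\varepsilon$ under the modified CHP. The total uplift falls from $1/4$ to $\varepsilon-\varepsilon^2$. In the setting of Borokhov (2016), by contrast, a lower uplift always comes with a higher price.

*Example 2 (a non-convex consumer).* Let $d=1$. A producer has $F_1(g)=g^2$ on $[0,2]$, and a block consumer of size 2 values power at 3 per unit. The CHP price is 3. The block can never be served, and (8) gives the modified price 2.

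*Example 3 (two operating ranges).* Let $d=7$. Unit 1 can produce $0$, $3$ or $6$, at costs $0$, $0$ and $6$. There is a free block of size 2, and there are blocks of sizes 1 and 5 with average cost 10. Under CHP the supply jumps from 5 to 8 at the price 2.

The only unattainable output is the output 3 of unit 1. After its removal, the supply jumps from 2 to 8 at the price 1. The price therefore falls from 2 to 1.

*Example 4 (two periods).* The loads are $(16,4)$, and a free unit has capacities $(12,1)$. A second unit has capacity 8 in each period, no variable cost, and one start-up cost $w>0$ covering both periods. All minimum outputs are zero.

The attainable sets are $[8,12]\times[0,1]$ and $[4,8]\times[3,4]$. We take their neighborhoods in the maximum norm. In the convexified problem, the committed fraction of the second unit is $\max\{4/8,3/8\}$ under CHP and $\max\{4/8,3/(4+\varepsilon)\}$ under the modified CHP.

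In each case the second unit breaks even. The period that does not determine the fraction has price zero, since the free unit can operate strictly inside its range there. The price vectors are thus $(w/8,0)$ and $(0,w/(4+\varepsilon))$. The first-period price falls, and so does the total energy payment of the load.

## 7. Discussion

Proposition 1 separates two effects of a lost profit rule. The prices respond only to the entry prices. The uplifts also depend on the rest of the opportunity sets, as Example 1 shows. For an operator who seeks a lower uplift by recognizing fewer opportunities, Proposition 3 gives the direction of the price change in advance. In our uninode model with convex consumers, no admissible rule can price below CHP.

The results also show the limits of the modification. With fixed load at one node and minimum outputs of at most half of capacity, it has no effect once the load reaches one and a half times the largest capacity. In meshed networks and in multi-period markets it can lower some prices. Our analysis treats the players as price-takers and does not address strategic bidding.

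## 8. Conclusion

For single-period uninode markets with one convex operating range per player, we obtained an exact formula for the prices under every admissible restriction of the opportunity sets. The formula removes the assumption of zero minimum outputs from the structural theory of the modified CHP. It gives the limiting prices, orders the prices when the consumers are convex, and, for fixed load, identifies the units that need special treatment. For fixed load we also found the sharp load threshold, the contrast in complexity between flexible units and blocks, and the DC networks on which the ordering is guaranteed.

## Appendix

*Proof of Proposition 2.* We replace the sets one at a time. Each intermediate profile is admissible. By Proposition 1, the prices do not change if the unit is convex. They also do not change if $d-e_i\in R_i$, because then $e_i\in A_i$ and the entry price is the same for both sets.

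The remaining case is $e_i<a_i$. Feasibility gives $a_i\le g_i^{\max}$. Hence $a_i\in K_i$, and $a_i\in A_i$ by (5). At a price regular for both profiles, the replacement can change $Z(p)$ only if
$$\theta_i(S_i)<p<\theta_i(Y_i(\varepsilon)).$$
For such a price, write $M_i(p)=\{\mu\}$. The concave function $pg-F_i(g)$ is positive at $e_i$ and at $\mu$, and negative at $a_i>e_i$. It follows that $\mu<a_i$. Thus $Z(p)\le\mu+\max R_i<d$ for both profiles, and (11) proves the first statement.

For the second statement, let $p\in P(\varepsilon)$ and apply (8) to the profile obtained after all the replacements. We get $d=\sum_j\sigma_j$ with $\sigma_j\in s_j(p)\subset[0,g_j^{\max}]$, so $\sigma_i\in[a_i,d]$.

If $\pi_i(p,S_i)=0$, both profits vanish. Otherwise unit $i$ is active, and $\sigma_i\in M_i(p)\subset K_i$. By hypothesis $\sigma_i\in A_i$, and so
$$\pi_i(p,Y_i(\varepsilon))\ge\pi_i^{on}(p)=\pi_i(p,S_i).$$
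The reverse inequality follows from $Y_i(\varepsilon)\subset S_i$. ∎

*Proof of Proposition 4.* Consider a non-convex producer. As $\varepsilon$ decreases, $\theta_i(Y_i(\varepsilon))$ is nondecreasing and is at most $\theta_i(A_i)$. If its limit is infinite, it equals $\theta_i(A_i)$.

If the limit is finite, the minimizers in (6) have a limit point $g$ in the closure of $A_i$. This point is nonzero, because either $0\notin K_i$ or the average cost tends to infinity at zero. By continuity, the limit of the entry prices is $F_i(g)/g\ge\theta_i(A_i)$. Thus the entry price converges to $\theta_i(A_i)$ in both cases. The argument for a consumer is symmetric.

The limiting entry price is finite for every non-convex player with $g_i^*\ne0$. The last paragraph of the proof of Proposition 1 therefore shows that $P(+0)$ is nonempty.

Let $p$ differ from all the limiting entry prices, and let every $M_i(p)$ be a singleton. For all small $\varepsilon$, the sets (7) at $p$ equal their limiting versions. Hence $p$ lies below, in, or above $P(\varepsilon)$ exactly as it does for $P(+0)$. Such prices are dense, so the endpoints converge. Monotonicity follows from Proposition 3. ∎

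*Proof of Proposition 5.* The definition of $m$ gives $\rho\le m/(m+1)$ and $m(1-\rho)<1$. We first show that
$$[\rho mG,\max R_i]\subset R_i.\tag{13}$$
Order the units other than $i$ by decreasing capacity. Let $W_k$ be the total capacity of the first $k$ of them, with $W_0=0$. These $k$ units can supply any volume in $[\rho W_k,W_k]$.

Take $t>0$ in the left-hand side of (13), and let $k$ be the least index with $W_k\ge t$. If $k\le m$, then $\rho W_k\le\rho mG\le t$. If $k\ge m+1$, then
$$\rho W_k\le\frac{k-1}{k}W_k\le W_{k-1}<t.$$
In both cases $t\in R_i$. Since also $0\in R_i$, (13) holds.

Now let $d\ge\kappa(\rho)G$. Every $g\in K_i$ with $g\ge a_i$ satisfies $\rho mG\le d-g\le\max R_i$, and so belongs to $A_i$. Hence no unit is scale-constrained, and both parts of Proposition 2 apply to all the units.

For sharpness, note that $m<\kappa(\rho)\le m+1$. Take $m+1$ identical units with $K_i=[\rho G,G]$ and constant online cost $w>0$. For $d\in(mG,\kappa(\rho)G)$ we have
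$$\rho(m+1)G<d<(m+1)G,$$
so the market is feasible. Since $d>mG$, all the units must run. The largest attainable output is $b=d-\rho mG<G$.

By (8), the CHP price is $w/G$, and the modified price is $w/(b+\varepsilon)$ for $\varepsilon<G-b$. Proposition 3 gives the strict decrease in the total uplift. ∎

*Proof of Proposition 6.* Consider the sum of the sets $S_j$ over any group of units. It is the union of the intervals
$$\Big[\sum_{j\in J}g_j^{\min},\ \sum_{j\in J}g_j^{\max}\Big]$$
over the subsets $J$ of the group. For $\rho=0$ it is one interval, so assume $\rho>0$.

A positive left endpoint $a$ of a connected component is a subset sum of minimum outputs. The component contains $[a,a/\rho]$, so the next left endpoint exceeds $a/\rho$.

Sort the positive minimum outputs as $l_1\le\dots\le l_r$, and put $H_k=l_1+\dots+l_k$. Given a positive subset sum $a$, let $k$ be the least index with $H_k\ge a$. Since $a>H_{k-1}$, the subset uses an index at least $k$, and so $a\ge l_k$. Hence $a\in[H_k/2,H_k]$.

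Each of these $r$ intervals contains at most
$$1+\frac{\ln2}{\ln(1/\rho)}\le\frac{2}{1-\rho}$$
left endpoints. The sum therefore has at most $1+2n/(1-\rho)$ components, and (5) gives the bound for $A_i$.

To compute $R_i$, add the units one at a time. Each step merges the sorted list of components of the current set $R$ with the list for $R+K_j$. All the sets $A_i$ are obtained with $O(n^3/(1-\rho))$ additions and comparisons of numbers of polynomial length.

The average cost is monotone on each linear piece of $F_i$. The minimum in (6) is thus found among the nonzero interval endpoints and the cost breakpoints in the set. Finally, $\Phi$ is piecewise linear, with breakpoints among the entry prices and the slopes of the $F_i$. Sorting these values and evaluating (7) gives its maximizers.

For hardness we use the NP-complete subset sum problem (Karp, 1972): given positive integers $t_1,\dots,t_k$ and $B$, decide whether some of the $t_j$ sum to $B$. Put $d=2B+1$ and take the following blocks:

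- two of size $B+1$, with average cost $1$;
- two of size $d$, with average cost $\Lambda$;
- one of each size $t_j$, with average cost $2\Lambda d$.

Any dispatch that uses a block of the third kind costs more than $\Lambda d$. Every other feasible dispatch consists of one block of size $d$, and is therefore optimal. Since $2(B+1)>d$, the CHP price is $1$.

A block of the first kind can be dispatched exactly when some of the $t_j$ sum to $B$. If they do, Proposition 4 gives $P(+0)=\{1\}$. Otherwise both blocks of the first kind have infinite entry price, and $P(+0)=\{\Lambda\}$. ∎

*Proof of Proposition 7.* Let $h_i$ be the closed convex hull of $f_i$ restricted to $Y_i$. Its conjugate is $\pi_i(\cdot,Y_i)$. By the subdifferential sum and inversion rules, $p$ maximizes (12) exactly when there is a vector $g$ such that:

- $p_{k(i)}\in\partial h_i(g_i)$ for all $i$;
- the net injection vector of $g$ belongs to $N$ and minimizes $\sum_kp_kx_k$ over $N$.

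Every such $g$ solves the convexified dispatch problem with costs $h_i$.

*Part 1.* With zero minimum outputs, $A_i$ is an interval $[\alpha_i,\beta_i]$. For any profile, a vector $g$ as above is feasible in the original problem, so $g_i\in A_i$. The prices therefore depend only on the values of $h_i$ in a neighborhood of $A_i$.

Put $e_i=0$ for a convex unit. By convexity of $F_i$, the average cost is nonincreasing up to $e_i$ and nondecreasing afterwards. For $0\le a<b\le g_i^{\max}$, let $c$ be the point of $[a,b]$ nearest to $e_i$. The convex hull of $f_i$ on $\{0\}\cup[a,b]$ is then linear on $[0,c]$, vanishes at zero, and equals $F_i$ on $[c,b]$.

For $Y_i(\varepsilon)$ we have $a=\max\{0,\alpha_i-\varepsilon\}$ and $b=\min\{g_i^{\max},\beta_i+\varepsilon\}$. If $a>0$, replacing $a$ by zero leaves the hull unchanged on $[a,\infty)$, which is a neighborhood of $A_i$. If $e_i\le\beta_i$ and $b<g_i^{\max}$, replacing $b$ by $g_i^{\max}$ leaves the hull unchanged on $(-\infty,b]$, which is again a neighborhood of $A_i$. This proves Part 1.

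*Part 2.* We use the lattice argument of Topkis (1978). Let $L$ be the CHP dual function, and let $\tilde L$ be the dual function with the capacities $b_i\le g_i^{\max}$ from Part 1. It suffices to prove
$$L(p\wedge q)+\tilde L(p\vee q)\ge L(p)+\tilde L(q).\tag{14}$$
The load terms on the two sides agree. On a tree, the last term of (12) is $-\sum_{kl}C_{kl}|p_k-p_l|$, where $C_{kl}$ are the line limits. It satisfies the required inequality because
$$|p_k\wedge q_k-p_l\wedge q_l|+|p_k\vee q_k-p_l\vee q_l|\le|p_k-p_l|+|q_k-q_l|.$$

For a unit at a node with $p_k\le q_k$, the profit terms on the two sides agree. Suppose that $p_k>q_k$. Let $x$ maximize the profit on $[0,g_i^{\max}]$ at the price $q_k$, and let $x'$ maximize it on $[0,b_i]$ at the price $p_k$. Then
$$q_kx+p_kx'\le p_k(x\vee x')+q_k(x\wedge x').$$
The two pairs of outputs have the same total cost, and $x\wedge x'\le b_i$. Therefore
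$$\pi_i(q_k,S_i)+\pi_i(p_k,[0,b_i])\le\pi_i(p_k,S_i)+\pi_i(q_k,[0,b_i]).$$
Summing over the units gives (14).

*Part 3.* Choose a line $(s,t)$ on a cycle, and let $r$ be the other neighbor of $s$ on this cycle. Let $\psi_k$ be the flow from $s$ to $t$ on the chosen line when one unit of power is injected at $k$ and withdrawn at $t$.

By symmetry of the network Laplacian, $\psi$ is a positive multiple of the vector of voltage angles, relative to $t$, for a transfer from $s$ to $t$. Thus $\psi_s>0$ and $0=\psi_t\le\psi_k\le\psi_s$. At each node other than $s$ and $t$, the value of $\psi$ is an average of the neighboring values with positive weights.

If $\psi_r=0$, this averaging forces $\psi_s=0$. If $\psi_r=\psi_s$, the maximum propagates along the cycle to $t$. Both are impossible, so $\tau=\psi_r/\psi_s$ lies in $(0,1)$.

Place the load $\tau$ at $s$ and the load $3-\tau$ at $t$. Give the chosen line the limit $\psi_r$. Give the other lines limits above 3, so that they never bind. Unit 1 is at $r$, with $F_1(g)=2g$ on $[0,3]$. Unit 2 is at $t$, with $F_2\equiv12$ on $[0,4]$.

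The flow on the chosen line is $\psi_r(g_1-1)$, so $A_1=[0,2]$ and $A_2=[1,3]$. By Part 1, the convexified cost of unit 2 has slope $\mu=3$ under CHP and $\mu=12/(3+\varepsilon)>3$ under the modified CHP. In both cases the unique convexified dispatch is $g_1=2$, $g_2=1$. Hence $p_r=2$ and $p_t=\mu$.

Only the chosen line binds, so $p_k=\mu-\eta\psi_k$ for some $\eta$. It follows that
$$p_s=\mu-\frac{\mu-2}{\tau},$$
which is strictly decreasing in $\mu$. The modified price at $s$ is therefore strictly lower.

*Part 4.* Choose two nodes $s$ and $t$, and scale the line limits so that the largest feasible transfer from $s$ to $t$ is 4. At $s$, place two free blocks of size 3. At $t$, place the load 6 and a unit with cost $g^2$ on $[0,6]$.

Each block can be dispatched alone, and the attainable set of the unit at $t$ is $\{3,6\}$. In both convexified problems the blocks supply 4 and this unit supplies 2. Under CHP, its cost has derivative 4 at that output. Under the modified CHP, its convexified cost has slope $3-\varepsilon$ on $[0,3-\varepsilon]$. The price at $t$ thus falls from 4 to $3-\varepsilon$. ∎
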